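# RANDOM NEURAL NETWORKS MATCH TRAINED ONES ON ROTATION-EQUIVARIANT TARGETS UNDER GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare random neural networks, in which only the linear readout is trained, with fully trained single-hidden-layer networks. The inputs are standard Gaussian in $\mathbb R^m$, and errors are measured in $L^2$ or in an $L^2$-Sobolev norm. The random network has any continuous non-polynomial activation function of polynomial growth (with corresponding derivatives in the Sobolev case). It is initialized isotropically with heavy-tailed scales and biases. For every target and for widths subexponential in $m$, we bound its error from above and below by tails of one explicit orthogonal expansion. For rotation-equivariant targets, the lower bound also holds for trained networks with arbitrary activation functions and unbounded weights. For such targets, $\mathcal O((N/\delta^3)^{1+o(1)})$ random neurons therefore reach the error of the best $N$ trained neurons, up to $\delta$ times the norm of the target, whenever $\ln(N/\delta)=o(m)$. If $N$ is polynomial in $m$ and $\delta$ is fixed, then $\mathcal O(N)$ random neurons suffice. Finally, we find the asymptotics of the logarithm of the width needed for the heat equation started from a ball of critical radius. Neither random nor trained shallow networks overcome the curse of dimensionality for this problem.

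## 1. INTRODUCTION

Single-hidden-layer neural networks are universal approximators (see [Leshno et al., 1993]), and they approximate some functions at rates independent of the dimension (see [Barron, 1993]). Training them, however, is a non-convex problem. Random neural networks avoid it by sampling the hidden layer and fitting the readout by least squares (see [Huang et al., 2006] and [Rahimi and Recht, 2007]).

[Neufeld and Schmocker, 2023] proved universality of random neural networks for general non-polynomial activation functions on unbounded domains. Extending [Gonon, 2023], they also gave sufficient conditions for overcoming the curse of dimensionality. Their first benchmark is the heat equation started from the indicator of a ball, with Gaussian inputs. There they observed that a random network needs only about three times as many neurons as a trained one.

This leaves two questions. Which functions can a random network of given width approximate? And when is little lost by not training the hidden layer? In general much is lost, even if the target is a single neuron (see [Yehudai and Shamir, 2019]). The main difficulty in both questions is that the weights are unrestricted, so that neurons may cancel to an arbitrary degree. We answer the first question for Gaussian inputs and isotropic initializations. For the second, we show that rotational symmetry of the target is sufficient.

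Our first contribution is a two-sided error bound for each individual target. The component of angular degree $\ell$ and radial degree $j$ costs an explicit number $D_{\ell,j}$ of neurons, which is of order $m^{\ell+j}$ for fixed $\ell,j$. In particular, for non-integer $\alpha$, a random network with $m^\alpha$ neurons is asymptotically as accurate as polynomials of degree $\lfloor\alpha\rfloor$ in the $m+1$ variables $u_1,\dots,u_m,|u|^2$. We also obtain a necessary and sufficient condition for polynomial width at accuracies that are not exponentially small in $m$.

Our second contribution is the comparison with trained networks. The lower bound comes from a trace inequality which holds for every set of directions. For a rotation-equivariant target, it therefore applies to trained networks as well, even if each neuron has its own activation function. At polynomial widths and fixed additive tolerance, training the hidden layer then saves at most a constant factor. This proves a qualitative form of the observation above, although we do not compute the factor.

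Our third contribution concerns the benchmark itself. The polynomial bound in [Neufeld and Schmocker, 2023, Lemma 5.1] covers radii of order $m^\kappa$ with $\kappa<1/2$, for which the solution tends to zero. Let $\lambda$ be the diffusion constant. At the critical radius $\sqrt{(1+2\lambda t)m}$, we show that the width needed for accuracy $\varepsilon$ is
$$\left(\frac{m}{\ln(1/\varepsilon)}\right)^{(1+o(1))\frac{\ln(1/\varepsilon)}{\ln(1+2\lambda t)}},\qquad \varepsilon\to0,\quad \ln(1/\varepsilon)=o(m),$$
for random and for trained networks alike.

**1.1. Outline.** Section 2 treats deterministic networks. Section 3 contains the main results on random networks, and Section 4 applies them to two examples. The proofs are given in Sections 5–7.

**1.2. Notation.** Fix $m\ge2$, $d\in\mathbb N$ and $k\in\mathbb N_0$. We write $|\cdot|$ for the Euclidean norm of vectors and tensors. Let $Z\sim\mathcal N(0,I_m)$, and let $\Theta,\Theta_1,\Theta_2,\dots$ be independent and uniform on $\mathbb S^{m-1}$. We denote by $X$ the Sobolev space of functions $f:\mathbb R^m\to\mathbb R^d$ with
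$$\|f\|^2:=\sum_{i=0}^k\mathbb E\,|\nabla^if(Z)|^2<\infty .$$
The same symbol is used for this norm in input dimension one.

Let $\mathcal Y_\ell$ be the space of harmonic homogeneous polynomials of degree $\ell$, and let $L_j^{(a)}$ be the Laguerre polynomials. The spaces
$$\mathcal H_{\ell,j}:=\big\{u\mapsto L_j^{(m/2+\ell-1)}(|u|^2/2)\,Y(u):Y\in\mathcal Y_\ell\big\},\qquad \ell,j\in\mathbb N_0,$$
give, coordinatewise, an orthogonal decomposition $f=\sum_{\ell,j}f_{\ell,j}$ in $X$. We define
$$\Lambda_{\ell,j}:=\frac{2^jj!\,\ell!}{(\ell+2j)!}\prod_{i=0}^{j-1}(m+2\ell+2i),\qquad D_{\ell,j}:=\max(1,\Lambda_{\ell,j})\dim\mathcal Y_\ell .$$
The *tail of $f$ at level $T>0$* is
$$\tau_T(f):=\Big(\sum_{D_{\ell,j}>T}\|f_{\ell,j}\|^2\Big)^{1/2}.$$
Radial functions have only components with $\ell=0$, and we abbreviate
$$D_j:=D_{0,j}=\prod_{i=0}^{j-1}\frac{m+2i}{2i+1}.$$

## 2. DETERMINISTIC NEURAL NETWORKS

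We compare random networks with a class that contains every single-hidden-layer network whose neurons belong to $X$.

**Definition 2.1.** For $a=(a_1,\dots,a_N)\in(\mathbb S^{m-1})^N$, let $\mathcal S(a)$ be the space of functions
$$\varphi(u)=\sum_{i=1}^N\rho_i(a_i^\top u),\tag{1}$$
where the $\rho_i:\mathbb R\to\mathbb R^d$ are arbitrary with $\|\rho_i\|<\infty$. The *trained error* of $f\in X$ is $E_N(f):=\inf_a\operatorname{dist}(f,\mathcal S(a))$.

**Definition 2.2.** We call $f\in X$ *equivariant* if for every $R\in O(m)$ there exists $\pi(R)\in O(d)$ with $f(R\,\cdot)=\pi(R)f$.

Examples are radial functions and their gradients and Hessians.

**Theorem 2.3** (Lower Bound). *Let $f\in X$ and $N\in\mathbb N$.*

*(i) Let $a$ be a random element of $(\mathbb S^{m-1})^N$ such that $(Ra_1,\dots,Ra_N)$ has the law of $a$ for every $R\in O(m)$. Then*
$$\mathbb E\big[\operatorname{dist}(f,\mathcal S(a))^2\big]\ge\sum_{\ell,j}\Big(1-\frac N{D_{\ell,j}}\Big)_+\|f_{\ell,j}\|^2.\tag{2}$$

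*(ii) If $f$ is equivariant, then the right-hand side of (2) is also a lower bound for $E_N(f)^2$.*

For radial targets, trained directions can be replaced by random ones with explicit constants, provided that the activation function may depend on the target.

**Theorem 2.4** (Random Directions). *Let $d=1$, $k=0$ and $M,N\in\mathbb N$.*

*(i) Every radial $f\in X$ satisfies*
$$\sum_j\Big(1-\frac N{D_j}\Big)_+\|f_{0,j}\|^2\le E_N(f)^2\le\mathbb E\big[\operatorname{dist}(f,\mathcal S(\Theta_1,\dots,\Theta_N))^2\big]\le\sum_j\frac{D_j-1}{N+D_j-1}\|f_{0,j}\|^2 .$$

*(ii) Let $\eta$ be the law of $\sigma Z$, where $\sigma>0$ is any random variable independent of $Z$. Let $f\in L^2(\eta)$ be radial, and let $\varphi$ be of the form (1) with all terms in $L^2(\eta)$. Then $h(s):=\frac12\sum_{i=1}^N(\rho_i(s)+\rho_i(-s))$ satisfies*
$$\mathbb E\Big\|f-\frac1M\sum_{i=1}^Mh(\Theta_i^\top\cdot)\Big\|_{L^2(\eta)}^2\le\|f-\varphi\|_{L^2(\eta)}^2+\frac NM\|\varphi\|_{L^2(\eta)}^2 .$$

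Part (ii) includes Student's $t$-distributed inputs. Its last term contains the norm of the network $\varphi$ itself. The usual sampling argument in [Barron, 1993] involves instead the sum of the norms of the neurons, which can be arbitrarily larger.

**Remark 2.5.** These results are related to the following work.

(i) [Donoho and Johnstone, 1989] used the decomposition into the spaces $\mathcal H_{\ell,j}$ to study ridge approximation for $m=2$. [Oskolkov, 1997] and [Konovalov et al., 2008] compared ridge and polynomial approximation of radial functions on a ball of fixed dimension. Theorems 2.3 and 2.4 are explicit in the dimension.

(ii) Our proof flattens symmetric tensors. This is the idea behind the classical rank bound for exact representations of $|u|^{2j}$ by powers of linear forms (see [Reznick, 1992]).

(iii) Averaging over uniform directions was used for radial targets in [Safran et al., 2019].

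## 3. RANDOM NEURAL NETWORKS

From now on, neither the activation function nor the initialization depends on the target.

**Assumption 3.1.** The function $\rho\in C^k(\mathbb R)$ is not a polynomial, and $\rho,\dots,\rho^{(k)}$ grow at most polynomially. The pairs $(A_i,B_i)$ are i.i.d. copies of $(S\Theta,B)$, where $(S,B)\in(0,\infty)\times\mathbb R$ is independent of $\Theta$. For some $c_0,\nu_0>0$, the pair $(S,B)$ has a density satisfying
$$\theta(s,b)\ge c_0(1+s+|b|)^{-\nu_0},\qquad s\ge1,\ b\in\mathbb R .$$

For example, let $\sqrt m\,A_i\sim t_m(\nu)$ and $B_i\sim t_1(\nu)$ be independent. This is the initialization of [Neufeld and Schmocker, 2023] with normalized weights. Here $c_0$ and $\nu_0$ depend only on $\nu$. Indeed, $S$ is the product of $|Z|/\sqrt m$ and an independent variable with density proportional to $s^{-\nu-1}e^{-\nu/(2s^2)}$, and $\mathbb P[1/2\le|Z|/\sqrt m\le2]$ is bounded below uniformly in $m$.

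**Definition 3.2.** The *random error* of $f\in X$ with $M$ neurons is
$$e_M(f):=\mathbb E\Big[\min_{W_1,\dots,W_M\in\mathbb R^d}\Big\|f-\sum_{i=1}^MW_i\,\rho(A_i^\top\cdot-B_i)\Big\|^2\Big]^{1/2}.$$

The pseudo-inverse of the Gram matrix gives a measurable minimizer. Hence $e_M(f)$ is the best error of a random neural network in the Bochner space $L^2(\Omega;X)$. Clearly $E_M(f)\le e_M(f)\le\|f\|$.

**3.1. Approximation Rates.** The following result needs no symmetry of the target.

**Theorem 3.3** (Approximation Rates). *Let Assumption 3.1 hold. There exists $C_1\ge1$, depending only on $\rho,k,c_0,\nu_0$, such that for all $f\in X$, $T>0$ and $K,M\in\mathbb N$ with $M\le(m/K)^K$,*
$$\Big(1-\frac MT\Big)_+^{1/2}\tau_T(f)\ \le\ e_M(f)\ \le\ \tau_T(f)+\Big(\frac{C_1^KT}M\Big)^{1/2}\|f\|.\tag{3}$$
*The lower bound holds for all $M\in\mathbb N$.*

The factor $C_1^K$ can be taken bounded if $M$ is polynomial in $m$, and of order $M^{o(1)}$ if $\ln M=o(m)$.

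Let $\mathcal V_r$ be the space of $\mathbb R^d$-valued polynomials of total degree at most $r$ in the variables $u_1,\dots,u_m,|u|^2$. In all asymptotic statements, $\rho,k,c_0,\nu_0$ are fixed, while $d$ may depend on $m$.

**Corollary 3.4.** *Let Assumption 3.1 hold, and let $f_m$ be targets on $\mathbb R^m$ with $\|f_m\|\le1$.*

*(i) If $\alpha>0$ is not an integer and $M=m^{\alpha+o(1)}$, then*
$$e_M(f_m)=\operatorname{dist}(f_m,\mathcal V_{\lfloor\alpha\rfloor})+o(1).$$
*If the $f_m$ are equivariant, the same formula holds for $E_M(f_m)$.*

*(ii) Let $\varepsilon_m\in(0,1/2]$ with $\ln(1/\varepsilon_m)=o(m)$. Then the following are equivalent.*

- *(a) There exists $p\ge1$ such that, for all large $m$ and all $\varepsilon\in[\varepsilon_m,1/2]$, some $M\le(m/\varepsilon)^p$ satisfies $e_M(f_m)\le p\varepsilon$.*
- *(b) There exists $p\ge1$ such that $\tau_{(m/\varepsilon)^p}(f_m)\le p\varepsilon$ for all large $m$ and all $\varepsilon\in[\varepsilon_m,1/2]$.*

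Thus, in this range of accuracies, overcoming the curse of dimensionality is a property of the target alone. It does not depend on the choices made within Assumption 3.1.

**3.2. Comparison with Trained Networks.**

**Theorem 3.5** (Random versus Trained). *Let Assumption 3.1 hold and let $f\in X$ be equivariant. For all $K,M,N\in\mathbb N$ with $M\le(m/K)^K$,*
$$e_M(f)\le E_N(f)+2\Big(\frac{C_1^KN}M\Big)^{1/3}\|f\|.\tag{4}$$
*In particular, for $\delta\in(0,1)$ and large $m$, we have $e_M(f)\le E_N(f)+\delta\|f\|$ with the following widths, which do not depend on $f$ or $d$.*

*(i) If $N\le m^\alpha$, with $\alpha>0$ and $\delta$ fixed, then $M=\lceil8C_1^{\alpha+1}\delta^{-3}\rceil N$ suffices.*

*(ii) If $\ln(N/\delta)=o(m)$, then some $M=\mathcal O\big((N/\delta^3)^{1+o(1)}\big)$ suffices.*

**Remark 3.6.**

(i) Equivariance cannot be dropped. Let $k=0$, and let $f$ be the normalized Hermite polynomial of fixed degree $n\ge1$ in $u_1$. Then $E_1(f)=0$. On the other hand, $\|f_{n,0}\|^2=\mu_{n,0}\dim\mathcal Y_n\to1$ by (5) and (6) below. Hence (2) gives $e_M(f)\to1$ whenever $M=o(m^n)$.

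(ii) For inputs on a sphere, [Ghorbani et al., 2021] showed that $m^\alpha$ random features fit the polynomials of degree $\lfloor\alpha\rfloor$, under conditions on the activation function (see also [Mei et al., 2022]). Corollary 3.4 (i) is a Gaussian counterpart in which $|u|^2$ counts as a variable of degree one. Theorem 3.3 is moreover non-asymptotic and allows growing degrees.

(iii) [Hsu et al., 2021] determined worst-case widths of random ReLU networks over Lipschitz classes. The lower bounds in that work, and in those cited in (ii), do not apply to trained hidden layers.

**3.3. Algorithm and Generalization Error.** Let $k=0$. Draw $V_1,\dots,V_J\sim\mathcal N(0,I_m)$, independently of each other and of the hidden layer. Fit each coordinate of the readout to the values $f(V_1),\dots,f(V_J)$ by minimal-norm least squares. Let $\Phi$ be the resulting network with each output coordinate truncated to $[-L,L]$.

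**Corollary 3.7** (Generalization Error). *Let Assumption 3.1 hold, and let every coordinate of $f$ be bounded by $L$. Then*
$$\mathbb E\|f-\Phi\|^2\le e_M(f)^2+\frac{8dL^2M}{J+1}.$$

Together with Theorem 3.5 (i), this covers bounded equivariant targets and polynomial $N$. For fixed $d$, $L$ and tolerance, one least squares problem with $\mathcal O(N)$ unknowns and $\mathcal O(N)$ samples competes with the global optimum over all networks of width $N$.

## 4. EXAMPLES

In this section, $d=1$ and $k=0$.

**4.1. Mathematical Physics: The Heat Equation.** Fix $\lambda,t>0$. At time $t$, the solution of $\partial_tf=\lambda\Delta f$ started from the indicator of the ball of radius $r_m$ is
$$f_m(u)=\mathbb P\big[|u+\sqrt{2\lambda t}\,Z|\le r_m\big].$$

Suppose that the ratio $r_m^2/((1+2\lambda t)m)$ stays away from $1$. Then concentration of $|Z|^2$ shows that $f_m$ is within $e^{-cm}$ of the constant $0$ or $1$, for some $c>0$. The non-trivial case is therefore that of ratio close to $1$. In the experiments of [Neufeld and Schmocker, 2023, Section 5.1], the ratio is about $1.12$, $0.98$ and $0.90$ for $m=10,20,30$.

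**Theorem 4.1.** *Let Assumption 3.1 hold and let $r_m^2=(1+2\lambda t)m$. Let $m\to\infty$ and $\varepsilon=\varepsilon_m\to0$ with $\ln(1/\varepsilon)=o(m)$, and set*
$$\mathcal L:=\frac{\ln(1/\varepsilon)}{\ln(1+2\lambda t)}\,\ln\frac m{\ln(1/\varepsilon)} .$$

*(i) The least $N$ with $E_N(f_m)\le\varepsilon$ and the least $M$ with $e_M(f_m)\le\varepsilon$ are both of the form $e^{(1+o(1))\mathcal L}$.*

*(ii) Assume also that $\ln(1/\varepsilon)\le\sqrt m$. If a function (1) with continuous $\rho_i$ satisfies $|f_m-\varphi|\le\varepsilon$ on $\{|u|\le2\sqrt m\}$, then $N\ge e^{(1-o(1))\mathcal L}$.*

For $\varepsilon=1/m$, the width in (i) is $m^{(1+o(1))\ln m/\ln(1+2\lambda t)}$, which is not polynomial. Part (ii) shows that the lower bound persists on a compact domain.

**4.2. Classification: The Indicator of a Ball.** At time zero, we obtain the order of the error for all widths.

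**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. For $m\ge3$ and $N\in\mathbb N$, let $g:=\mathbb 1_{\{|u|^2\le m\}}$ and $j_N:=\max\{j:D_j\le N\}$. Then*
$$c\,(1+j_N)^{-1/4}\le E_N(g)\le C\,(1+j_N)^{-1/4}.$$
*In particular, $E_N(g)\ge c\,m^{-1/4}$ whenever $N<(7/5)^m$.*

**Remark 4.3.** Exponential lower bounds for radial functions and balls, without restrictions on the weights, were proved in [Eldan and Shamir, 2016], [Safran and Shamir, 2017] and [Safran and Lee, 2022]. They use specially constructed heavy-tailed input laws. Theorem 4.2 concerns the Gaussian law and has a matching upper bound.

## 5. PROOFS OF RESULTS IN SECTION 2

**5.1. Preliminary Results: Tensors and Harmonics.** We use standard facts on Hermite polynomials and spherical harmonics (see [Dunkl and Xu, 2014]). Let $h_n$ be the Hermite polynomials that are orthonormal for $\mathcal N(0,1)$. Let $\mathcal P_n$ be the space of symmetric tensors of order $n$ on $\mathbb R^m$. We identify $p\in\mathcal P_n$ with the polynomial $p(z)=\langle p,z^{\otimes n}\rangle$, and we put $q(z):=|z|^2$.

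The assignment $a^{\otimes n}\mapsto h_n(a^\top\cdot)$, for $|a|=1$, extends to a linear map $p\mapsto H_p$ from $\mathcal P_n$ onto the $n$-th Hermite space. This map commutes with rotations, and
$$\|H_p\|^2=\omega_n|p|^2,\qquad\omega_n:=\sum_{i\le\min(k,n)}\frac{n!}{(n-i)!}\ge1 .$$
Moreover, $\mathcal P_n$ is the orthogonal sum of the spaces $q^j\mathcal Y_\ell$ with $\ell+2j=n$. These are irreducible and pairwise inequivalent under $O(m)$, and $q^j\mathcal Y_\ell$ is mapped onto $\mathcal H_{\ell,j}$.

For $Y\in\mathcal Y_\ell$, we have
$$|q^jY|^2=\Lambda_{\ell,j}|Y|^2,\qquad\mathbb E[Y(\Theta)^2]=\frac{\ell!\,|Y|^2}{\prod_{i=0}^{\ell-1}(m+2i)}.$$
The first identity follows from $n!\,|p|^2=p(\nabla)p$ and $\Delta(q^iY)=2i(m+2\ell+2i-2)q^{i-1}Y$. The second follows from $\mathbb E[Y(Z)^2]=\ell!\,|Y|^2$.

Harmonics of different degrees are orthogonal on the sphere. Hence, for $p\in q^j\mathcal Y_\ell$ and $n=\ell+2j$,
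$$\mathbb E\big[p(\Theta)\,\Theta^{\otimes n}\big]=\mu_{\ell,j}\,p,\qquad\text{where}\quad\frac1{\mu_{\ell,j}}=\frac{2^jj!}{(\ell+2j)!}\prod_{i=0}^{\ell+j-1}(m+2i).\tag{5}$$
Finally, the formula for $\dim\mathcal Y_\ell$ gives
$$\mu_{\ell,j}\,\Lambda_{\ell,j}\dim\mathcal Y_\ell=\prod_{i=0}^{\ell-2}\frac{m+i-1}{m+2i}\ge2^{-\ell}.\tag{6}$$

**5.2. A Trace Inequality.** For $a\in(\mathbb S^{m-1})^N$, let $P_n^a$ be the orthogonal projection of $(\mathbb R^m)^{\otimes n}$ onto $\mathcal W_n:=\operatorname{span}\{a_1^{\otimes n},\dots,a_N^{\otimes n}\}$. The next lemma controls all cancellations between neurons. It needs no separation of the directions.

**Lemma 5.1.** *If $n=\ell+2j$ and $(Y_s)_s$ is an orthonormal family in $\mathcal P_\ell$, then*
$$\sum_s|P_n^a(q^jY_s)|^2\le N .$$

*Proof.* Let $(e_I)_I$ be the standard basis of $(\mathbb R^m)^{\otimes j}$, and put $U_s:=\sum_IY_s\otimes e_I\otimes e_I$. Then $\langle U_s,z^{\otimes n}\rangle=q(z)^jY_s(z)$ for all $z$, so $P_n^a(q^jY_s)=P_n^aU_s$. Since $\mathcal W_n\subseteq\mathcal W_{\ell+j}\otimes(\mathbb R^m)^{\otimes j}$, we obtain
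$$\sum_s|P_n^aU_s|^2\le\sum_s\big|(P_{\ell+j}^a\otimes\mathrm{id})U_s\big|^2=\sum_{s,I}\big|P_{\ell+j}^a(Y_s\otimes e_I)\big|^2 .$$
The tensors $Y_s\otimes e_I$ are orthonormal. Hence the last sum is at most $\operatorname{tr}P_{\ell+j}^a\le N$. ∎

**5.3. Proof of Theorem 2.3.** For (i), both sides of (2) are sums over the output coordinates, so we may take $d=1$. Write $f=\sum_nH_{p_n}$ with $p_n\in\mathcal P_n$. Expanding each $\rho_i$ in Hermite polynomials shows that the $n$-th Hermite component of any $\varphi\in\mathcal S(a)$ corresponds to a tensor in $\mathcal W_n$. Conversely, $H_p\in\mathcal S(a)$ for every $p\in\mathcal W_n$. Thus
$$\operatorname{dist}(f,\mathcal S(a))^2=\sum_n\omega_n\big(|p_n|^2-\langle p_n,P_n^ap_n\rangle\big).\tag{7}$$

The symmetric operator $\mathbb E[P_n^a]$ on $\mathcal P_n$ commutes with $O(m)$. By Schur's lemma, it acts on $q^j\mathcal Y_\ell$ as a scalar $\beta_{\ell,j}\in[0,1]$. Its trace is at most $N$, which gives $\beta_{\ell,j}\dim\mathcal Y_\ell\le N$. Taking expectations in Lemma 5.1, for an orthonormal basis of $\mathcal Y_\ell$, gives $\beta_{\ell,j}\Lambda_{\ell,j}\dim\mathcal Y_\ell\le N$. Therefore
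$$\beta_{\ell,j}\le\min(1,N/D_{\ell,j}),\tag{8}$$
and (2) follows from (7).

For (ii), fix $a$. The map $\varphi\mapsto\pi(R)\varphi(R^{-1}\cdot)$ is an isometry of $X$. It fixes $f$ and sends $\mathcal S(a)$ onto $\mathcal S(Ra_1,\dots,Ra_N)$. Hence the distance from $f$ to the latter space does not depend on $R$. Now apply (i) with a Haar-distributed $R$. ∎

**5.4. Proof of Theorem 2.4.** In (i), the first inequality is Theorem 2.3 (ii), and the second is immediate. For the third, let $p:=q^j/\sqrt{D_j}$ and $v:=\sum_{i\le N}\Theta_i^{\otimes2j}$. Then $|p|=1$ and $\langle v,p\rangle=N/\sqrt{D_j}$. By (5), we have $\mathbb E[\Theta^{\otimes2j}]=q^j/D_j$, so $\mathbb E|v|^2=N+N(N-1)/D_j$. Consequently,
$$\min_{x\in\mathbb R}\mathbb E|p-xv|^2=1-\frac{N^2/D_j}{N+N(N-1)/D_j}=\frac{D_j-1}{N+D_j-1}.$$
The claim follows from (7).

For (ii), we first show that
$$\|h(u_1)\|_{L^2(\eta)}^2\le N\|\varphi\|_{L^2(\eta)}^2.\tag{9}$$
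By conditioning on $\sigma$ and rescaling the $\rho_i$, it suffices to treat $\sigma=1$. Write $\rho_i=\sum_nc_{i,n}h_n$ and $v_n:=\sum_ic_{i,n}a_i^{\otimes n}\in\mathcal W_n$, so that $\|\varphi\|^2=\sum_n|v_n|^2$. The odd Hermite coefficients of $h$ vanish. Its coefficient of order $2j$ is
$$\sum_ic_{i,2j}=\langle v_{2j},q^j\rangle=\langle v_{2j},P_{2j}^aq^j\rangle .$$
By Lemma 5.1 with $\ell=0$, the square of this number is at most $N|v_{2j}|^2$. Summing over $j$ proves (9).

The mean $\bar\varphi:=\mathbb E[h(\Theta^\top\cdot)]$ is the average of $\varphi$ over $O(m)$. Since $f$ is radial and $\eta$ is rotation invariant, $\|f-\bar\varphi\|_{L^2(\eta)}\le\|f-\varphi\|_{L^2(\eta)}$. By (9), the average of $M$ independent copies of $h(\Theta^\top\cdot)$ has variance at most $(N/M)\|\varphi\|_{L^2(\eta)}^2$. Adding squared bias and variance completes the proof. ∎

## 6. PROOFS OF RESULTS IN SECTION 3

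In this section, $C\ge1$ denotes constants that depend only on $\rho,k,c_0,\nu_0$ and may change from line to line.

**6.1. Preliminary Results.**

**Lemma 6.1.** *Let $\ell,j\in\mathbb N_0$ and $r\in\mathbb N$.*

*(i) $D_{\ell,j}\le1/\mu_{\ell,j}\le2^\ell D_{\ell,j}$.*

*(ii) If $\ell+j\le r\le m$, then $D_{\ell,j}\le(17m/r)^r$.*

*(iii) If $\ell+j\ge r$, then $D_{\ell,j}\ge(m/(22r))^r$.*

*Proof.* For $N=1$ and $a=\Theta$, (5) shows that $\beta_{\ell,j}=\mu_{\ell,j}$. Hence (8) and (6) give (i).

If $\ell+j=r$, then $r!\,j!\le(\ell+2j)!\le2^{r+j}r!\,j!$. Together with (5) and (i), this yields
$$\Big(\frac m{4r}\Big)^r\le D_{\ell,j}\le\frac{2^r(m+2r)^r}{r!}.\tag{10}$$
Since $r!\ge(r/e)^r$, $D_{0,0}=1$, and $(17m/r)^r$ increases on $(0,m]$, we obtain (ii).

Claim (iii) is trivial for $m<22$. If $\ell+j\le m/11$, it follows from (10), because $(m/(4x))^x$ increases on $(0,m/11]$.

It remains to treat $m\ge22$ and $\ell+j>m/11$. Put $r_0:=\lfloor m/22\rfloor\ge m/44$. If $\ell\ge r_0$, then $D_{\ell,j}\ge\dim\mathcal Y_\ell\ge D_{r_0,0}$. Otherwise $j>r_0>\ell$. For $i\ge r_0$ and $x:=2i+2$, we then have $x(m-2)\ge\ell^2$, so
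$$\frac{\Lambda_{\ell,i+1}}{\Lambda_{\ell,i}}=\frac{x(x+2\ell+m-2)}{(x+\ell-1)(x+\ell)}\ge1 .$$
Thus $D_{\ell,j}\ge D_{\ell,r_0}$. In both cases, (10) applies with an index sum in $[r_0,2r_0]$ and gives
$$D_{\ell,j}\ge(m/(8r_0))^{r_0}\ge e^{m/44}.$$
Finally, $(m/(22r))^r\le e^{m/(22e)}\le e^{m/44}$. ∎

Next, we construct readouts that isolate the low-order Hermite coefficients of a neuron. Write $\rho(s\cdot-b)=\sum_nc_n(s,b)h_n$. The proof uses a one-dimensional ridgelet reconstruction formula, as in [Sonoda and Murata, 2017] and [Neufeld and Schmocker, 2023].

**Lemma 6.2.** *For every $K\in\mathbb N$, there are measurable real functions $w_0,\dots,w_{2K}$ such that, for all $n,n'\le2K$,*
$$\mathbb E[w_n(S,B)\,c_{n'}(S,B)]=\delta_{n,n'},\qquad\mathbb E\big[w_n(S,B)^2\,\|\rho(S\cdot-B)\|^2\big]\le C^K .$$

*Proof.* Since $\rho$ is real and not a polynomial, the support of its distributional Fourier transform meets $(0,\infty)$. Hence there is a smooth complex function $\chi$, supported in some $[\xi_1,\xi_2]\subset(0,\infty)$, such that $\psi(y):=\int\chi(\xi)e^{-\mathrm i\xi y}d\xi$ satisfies $\int\rho\psi=1$.

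For $G\in C_c^\infty((0,\infty);\mathbb C)$, put
$$v(s,b):=\int\xi\,G(s\xi)\chi(\xi)e^{\mathrm i\xi b}d\xi,\qquad F(x):=\int G(\xi)e^{\mathrm i\xi x}d\xi .$$
The function $v$ has compact support in $s$ and decays rapidly in $b$. Moreover, $\int_0^\infty v(s,sx-y)\,ds=\psi(y)F(x)$. Substituting $y=sx-b$ therefore gives
$$\int_0^\infty\!\!\int_{\mathbb R}v(s,b)\,\rho(sx-b)\,db\,ds=F(x).\tag{11}$$

Fix a smooth $\zeta\ge0$ that is supported in $[1,2]$ and is at least $1$ on $[5/4,7/4]$. The coefficients of a polynomial of degree at most $2K$ are bounded by $C^K$ times its norm in $L^2([5/4,7/4])$, as one sees by expanding it in Legendre polynomials. Thus the matrix $(\int y^{n+n'}\zeta(y)dy)_{n,n'\le2K}$ has an inverse of norm at most $C^K$. We obtain polynomials $Q_n$ of degree at most $2K$, with coefficients bounded by $C^K$, such that
$$\int Q_n(y)\,y^{n'}\zeta(y)\,dy=\delta_{n,n'}.$$

Let $\Xi:=\max(1,\xi_2)\sqrt{2K}$, and let $v_n$ and $F_n$ correspond to
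$$G_n(\xi):=\frac{\sqrt{n!}}{\Xi\,(\mathrm i\Xi)^n}\,Q_n(\xi/\Xi)\,\zeta(\xi/\Xi)\,e^{\xi^2/2}.$$
We have $\mathbb E[e^{\mathrm i\xi Z_1}h_{n'}(Z_1)]=(\mathrm i\xi)^{n'}e^{-\xi^2/2}/\sqrt{n'!}$. It follows that $\mathbb E[F_n(Z_1)h_{n'}(Z_1)]=\delta_{n,n'}$. By (11) and Fubini's theorem, $\iint v_nc_{n'}=\delta_{n,n'}$.

The function $v_n$ vanishes unless $s\in[\Xi/\xi_2,2\Xi/\xi_1]\subseteq[1,C\sqrt K]$. Moreover, $\sqrt{n!}\le\Xi^n$ and $e^{2\Xi^2}\le C^K$. Hence, for each fixed $p\in\mathbb N$, the derivatives of $G_n$ up to order $p$ are bounded by $C_p^K$, where $C_p$ may also depend on $p$. Integrating by parts and enlarging $C_p$, we get
$$|v_n(s,b)|\le C_p^K(1+|b|)^{-p}.$$

Set $w_n:=\operatorname{Re}(v_n)/\theta$ for $s\ge1$, and $w_n:=0$ otherwise. The first assertion follows. For $s\ge1$, the quotient $\|\rho(s\cdot-b)\|^2/\theta(s,b)$ is bounded by a fixed polynomial in $s+|b|$. A sufficiently large fixed $p$ therefore gives the second assertion. ∎

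**6.2. Proof of Theorem 3.3.** The random network belongs to $\mathcal S(A_1/|A_1|,\dots,A_M/|A_M|)$, so the lower bound follows from Theorem 2.3 (i).

For the upper bound, Minkowski's inequality over the output coordinates allows us to take $d=1$. We will choose $C_1\ge22$. Since $e_M(f)\le\|f\|$, we may then assume that $T<M/22^K$. By Lemma 6.1 (iii) and $M\le(m/K)^K$,
$$D_{\ell,j}\ge M/22^K\qquad\text{whenever }\ell+j\ge K.\tag{12}$$
In particular, every index in $I:=\{(\ell,j):D_{\ell,j}\le T\}$ satisfies $\ell\le K$ and $\ell+2j\le2K$.

*Step 1: The random neuron.* Write $f_{\ell,j}=H_{p_{\ell,j}}$. For $n\le2K$, define
$$\phi_n:=\sum_{(\ell,j)\in I,\ \ell+2j=n}\frac{p_{\ell,j}}{\mu_{\ell,j}}.$$
By (5), Lemma 6.1 (i) and $\omega_n\ge1$,
$$\sum_n\mathbb E[\phi_n(\Theta)^2]=\sum_{(\ell,j)\in I}\frac{|p_{\ell,j}|^2}{\mu_{\ell,j}}\le2^KT\|f\|^2 .$$
Now put
$$W:=\sum_{n\le2K}\phi_n(\Theta)\,w_n(S,B),\qquad\Psi:=W\rho(S\Theta^\top\cdot-B)\in X .$$
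The Cauchy–Schwarz inequality, independence and Lemma 6.2 give
$$\mathbb E\|\Psi\|^2\le C^KT\|f\|^2.\tag{13}$$

*Step 2: Its mean.* The $n$-th Hermite component of $\mathbb E[\Psi]$ corresponds to the tensor
$$\mathbb E[\psi_n(\Theta)\,\Theta^{\otimes n}],\qquad\text{where}\quad\psi_n(\Theta):=\mathbb E[W c_n(S,B)\mid\Theta].$$
For $n\le2K$, Lemma 6.2 gives $\psi_n=\phi_n$. By (5), these components add up exactly to $f_I:=\sum_{(\ell,j)\in I}f_{\ell,j}$.

For $n>2K$, every index with $\ell+2j=n$ has $\ell+j>K$. Hence $\mu_{\ell,j}\le22^K/M$ by (12) and Lemma 6.1 (i). For every $p\in\mathcal P_n$ with $|p|=1$, (5) then yields
$$\big|\mathbb E[\psi_n(\Theta)p(\Theta)]\big|^2\le\mathbb E[\psi_n(\Theta)^2]\,\mathbb E[p(\Theta)^2]\le\frac{22^K}M\,\mathbb E[W^2c_n(S,B)^2].$$
We take the supremum over $p$, multiply by $\omega_n$, and sum over $n>2K$. This gives
$$\|\mathbb E[\Psi]-f_I\|^2\le\frac{22^K}M\,\mathbb E\|\Psi\|^2 .$$

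*Step 3: Sampling.* The average of the $M$ copies of $\Psi$ built from $(A_i,B_i)_{i\le M}$ is a random network. Its variance is at most $\mathbb E\|\Psi\|^2/M$. Since $\|f-f_I\|=\tau_T(f)$, we conclude that
$$e_M(f)\le\tau_T(f)+(22^{K/2}+1)\Big(\frac{\mathbb E\|\Psi\|^2}M\Big)^{1/2}.$$
Inserting (13) proves (3). ∎

**6.3. Proof of Theorem 3.5 and Corollaries 3.4 and 3.7.** We first record a choice of $K$. Let $x\ge2$ with $m/x\ge\max(e^8,C_1^2)$, and set
$$K:=\Big\lceil\frac{4x}{\ln(m/x)}\Big\rceil,\qquad M:=\lceil C_1^Ke^x\rceil.\tag{14}$$
Then $K\le x$, so $(m/K)^K\ge(m/x)^K\ge e^{2x}C_1^K\ge M$. If $x=o(m)$, then also $M\le2C_1e^{(1+o(1))x}$.

*Proof of Theorem 3.5.* If $C_1^KN\ge M$, then (4) is trivial. Otherwise, put $T:=N(M/(C_1^KN))^{1/3}>N$. Theorem 2.3 (ii) gives
$$E_N(f)\ge\Big(1-\frac NT\Big)^{1/2}\tau_T(f)\ge\tau_T(f)-\frac NT\|f\| .$$
Both $N/T$ and $(C_1^KT/M)^{1/2}$ equal $(C_1^KN/M)^{1/3}$. Hence (4) follows from (3). For (i), take $K=\lfloor\alpha\rfloor+1$, so that $M\le(m/K)^K$ for large $m$. For (ii), use (14) with $x=\ln(8N/\delta^3)$. ∎

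*Proof of Corollary 3.4.* Decomposing homogeneous polynomials into harmonics shows that $\mathcal V_r=\bigoplus_{\ell+j\le r}\mathcal H_{\ell,j}$ in each coordinate. Let $r=\lfloor\alpha\rfloor$. The upper bound in (i) follows from (3) with $T=(17m)^r$ and $K=r+1$, together with Lemma 6.1 (ii). By Lemma 6.1 (iii), $M/D_{\ell,j}\to0$ uniformly over $\ell+j>r$. Theorem 2.3 therefore gives the lower bounds for $e_M$ and, in the equivariant case, for $E_M$.

In (ii), statement (a) implies (b) because $\tau_{2M}(f_m)\le\sqrt2\,e_M(f_m)$. Conversely, assume (b). Put $T=(m/\varepsilon)^p$ and use (14) with $x=\ln(T/\varepsilon^2)$, which is $o(m)$ uniformly in $\varepsilon\ge\varepsilon_m$. Then $M$ is polynomial in $m/\varepsilon$, and (3) gives $e_M(f_m)\le(p+1)\varepsilon$. ∎

*Proof of Corollary 3.7.* We use [Mourtada et al., 2021, Theorem 1]. It concerns $J$ i.i.d. samples with arbitrary covariates in $\mathbb R^M$ and a response whose conditional second moment is at most $L^2$. It states that minimal-norm least squares, truncated to $[-L,L]$, has expected squared risk at most that of the best linear predictor plus $8L^2M/(J+1)$. Apply this to each output coordinate, conditionally on the hidden layer, and take expectations. ∎

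## 7. PROOFS OF RESULTS IN SECTION 4

Let $g=\mathbb 1_{\{|u|^2\le m\}}$, $g_j:=\|g_{0,j}\|$ and $\alpha:=m/2$. The variable $|Z|^2/2$ has density $y^{\alpha-1}e^{-y}/\Gamma(\alpha)$. Under this density, $L_j^{(\alpha-1)}$ has squared norm $\Gamma(\alpha+j)/(j!\,\Gamma(\alpha))$. For $j\ge1$, Rodrigues' formula gives
$$\int_0^\alpha L_j^{(\alpha-1)}(y)\,y^{\alpha-1}e^{-y}dy=\frac1j\,\alpha^\alpha e^{-\alpha}L_{j-1}^{(\alpha)}(\alpha).$$

Let $l_i$ be the value at $y=\alpha$ of the $i$-th orthonormal polynomial, with positive leading coefficient, for the density $y^\alpha e^{-y}/\Gamma(\alpha+1)$. Then
$$g_j^2=\frac{c_m\,l_{j-1}^2}j,\qquad c_m:=\frac1\alpha\Big(\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\Big)^2\in\Big[\frac18,\frac1{2\pi}\Big],\tag{15}$$
where the bounds on $c_m$ follow from Stirling's formula.

**Lemma 7.1.** *If $j\to\infty$ and $j=o(m)$, then $\max(g_j,g_{j+1})\ge e^{-o(j)}$.*

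*Proof.* With $b_i:=\sqrt{i(i+\alpha)}$, the three-term recurrence at $y=\alpha$ reads
$$b_{i+1}l_{i+1}+(2i+1)\,l_i+b_il_{i-1}=0 .$$
Hence $x_i:=\max(|l_i|,|l_{i+1}|)$ satisfies $x_0\ge1$ and
$$x_{i-1}\le\frac{b_{i+1}}{b_i}\Big(1+2\sqrt{\tfrac{i+1}\alpha}\Big)x_i .$$
Since $b_j/b_1\le j$, we get $x_{j-1}\ge j^{-1}\exp(-2j\sqrt{j/\alpha})$. The claim follows from (15). ∎

**7.1. Proof of Theorem 4.1.** Put $\vartheta:=(1+2\lambda t)^{-1/2}$. Then $f_m(u)=\mathbb E[g(\vartheta u+\sqrt{1-\vartheta^2}\,Z)]$. By Mehler's formula,
$$\|(f_m)_{0,j}\|=\vartheta^{2j}g_j .$$
Let $j_*:=\ln(1/\varepsilon)/\ln(1+2\lambda t)$, so that $\vartheta^{2j_*}=\varepsilon$, $j_*\to\infty$ and $j_*=o(m)$.

*Upper bound.* Let $j=j_*+\mathcal O(1)$ be the least integer with $\vartheta^{2j}\le\varepsilon/2$, and put $T:=(17m/j)^j$. Lemma 6.1 (ii) gives $\tau_T(f_m)\le\varepsilon/2$. Take $K:=2j$ and $M:=\lceil4C_1^KT/\varepsilon^2\rceil$. Then
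$$\ln M=j\ln(m/j)+\mathcal O(j)=(1+o(1))\mathcal L .$$
In particular, $M\le(m/K)^K$ for large $m$. Now (3) gives $E_M(f_m)\le e_M(f_m)\le\varepsilon$.

*Lower bound.* Fix $\delta\in(0,1)$ and let $j:=\lfloor(1-\delta)j_*\rfloor$. By Lemma 7.1, some $j'\in\{j,j+1\}$ satisfies $\|(f_m)_{0,j'}\|\ge2\varepsilon$ for large $m$. If $N\le D_j/2$, then Theorem 2.3 (ii) gives $E_N(f_m)\ge\sqrt2\,\varepsilon$. By Lemma 6.1 (iii), $\ln(D_j/2)\ge(1-\delta-o(1))\mathcal L$. Since $\delta$ was arbitrary, (i) follows.

*Localization.* For (ii), let $\varphi$ have directions $a_1,\dots,a_N$ with $N\le D_j/2$, and put $n:=2j'=\mathcal O(\sqrt m)$. Let $p$ be the tensor $q^{j'}-P_n^aq^{j'}$, normalized to $|p|=1$. Then $p(a_i)=0$ for all $i$, and Lemma 5.1 gives $|\langle f_m,H_p\rangle|\ge\sqrt2\,\varepsilon$.

Let $w$ be the standard Gaussian density, so that $H_p=p(-\nabla)w/(\sqrt{n!}\,w)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2m]$, vanishes on $[4m,\infty)$, and has its first $n$ derivatives bounded by $(Cn)^n$. Define
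$$H:=\frac{p(-\nabla)\big(\chi(|\cdot|^2)\,w\big)}{\sqrt{n!}\;w}.$$
This function is supported in $\{|u|\le2\sqrt m\}$. Since $p(a_i)=0$, we have $p(\nabla)\varphi=0$ in the sense of distributions. Hence $\int\varphi Hw=0$.

The absolute values of the coefficients of $p$ sum to at most $m^{n/2}$. The chain and product rules therefore give
$$|H(u)-H_p(u)|\le m^{Cn}(1+|u|)^n\,\mathbb 1_{\{|u|^2\ge2m\}}.$$
As $\mathbb P[|Z|^2\ge2m]\le e^{-m/8}$, the Cauchy–Schwarz inequality yields $\|H-H_p\|\le m^{Cn}e^{-m/32}=o(\varepsilon)$, with a larger $C$. Consequently,
$$\sup_{|u|\le2\sqrt m}|f_m(u)-\varphi(u)|\ge\frac{|\langle f_m,H\rangle|}{\|H\|}\ge(\sqrt2-o(1))\,\varepsilon .$$
This exceeds $\varepsilon$ for large $m$, which proves (ii). ∎

**7.2. Proof of Theorem 4.2.** Here $c,C>0$ denote absolute constants. Let $Z,Z'$ be standard Gaussian vectors with correlation $\vartheta\in[0,1)$, and let $\mathbb B:=\{|u|^2\le m\}$. Mehler's formula gives
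$$\sum_{i\ge1}(1-\vartheta^{2i})\,g_i^2=\mathbb P[Z\in\mathbb B,\ Z'\notin\mathbb B].$$

By [Ledoux, 1994], this probability is at most $\arccos(\vartheta)/\sqrt{2\pi}$ times the Gaussian surface area of $\mathbb B$. That area is the density of $|Z|$ at $\sqrt m$, which equals $\sqrt{2c_m}\le1$. By [Borell, 1985], the probability is at least its value for a half-space of the same Gaussian measure. By the central limit theorem, $\mathbb P[Z\in\mathbb B]$ is bounded away from $0$ and $1$ uniformly in $m$. Hence the probability lies between $c\sqrt{1-\vartheta}$ and $C\sqrt{1-\vartheta}$.

Taking $\vartheta=e^{-1/(2j)}$, we obtain for every $j\in\mathbb N$ that
$$c\sqrt j\le\Sigma(j):=\sum_{i\ge1}\min(i,j)\,g_i^2\le C\sqrt j.\tag{16}$$
For a sufficiently large absolute integer $L$, it follows that
$$Lj\sum_{i>j}g_i^2\ge\Sigma(Lj)-\Sigma(j)\ge\sqrt j.\tag{17}$$

Since $m\ge3$, we have $D_i/D_j\ge(2i+1)/(2j+1)$ for $i\ge j$. Hence $D_i\ge2N$ for all $i\ge3(j_N+1)$. Theorem 2.4 (i) and (17) now give $E_N(g)^2\ge c(1+j_N)^{-1/2}$.

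For $1\le i\le j_N$, the same comparison gives $D_i/N\le3i/(j_N+1)$. Thus Theorem 2.4 (i) and (16) yield
$$E_N(g)^2\le\sum_{i\ge1}\min\Big(1,\frac{D_i}N\Big)g_i^2\le\frac{3\,\Sigma(j_N+1)}{j_N+1}\le C(1+j_N)^{-1/2}.$$
Finally, each of the $m$ factors of $D_m$ is at least $7/5$. Therefore $N<(7/5)^m$ implies $1+j_N\le m$. ∎
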